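# An improved Bennett's inequality for suprema of bounded sums, optimal up to a constant factor and a bounded shift

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $Z$ be the supremum of countably many sums of $n$ independent centered random variables with values in $[-1,1]$. Suppose we know a variance bound for each of the $n$ summands and a bound on $\mathrm EZ$. For every $n$ and $t$, we show that the largest possible value of $P(Z\ge \mathrm EZ+t)$ lies between $P(T\ge t)$ and $500\,P(T\ge t-52)$, where $T$ is an explicit sum of $n$ independent two-point variables. The upper bound extends, with a suitable sum $T$, to arbitrary convex moment conditions on the summands. So does the lower bound, under a nondegeneracy assumption. The proof rests on an inequality for suprema which accounts at once for the sample size, the differences among the variances, and Talagrand's missing factor.

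**KEYWORDS** Bennett's inequality; empirical process; missing factor; tail probability; Talagrand's inequality.

**MATHEMATICS SUBJECT CLASSIFICATION** 60E15; 60F10

## 1. Introduction

Bennett's inequality controls the upper tail of one sum of bounded independent random variables. In statistics, one usually needs to control many sums at once. Let $X_1,\dots,X_n$ be independent, and let $\mathcal S$ be a nonempty countable set of tuples $s=(s_1,\dots,s_n)$ of measurable functions with $|s_i|\le1$ and $\mathrm Es_i(X_i)=0$. We call this a *process*, and write

$$S(s)=\sum_{i=1}^n s_i(X_i),\qquad Z=\sup_{s\in\mathcal S}S(s),\qquad D=Z-\mathrm EZ .$$

It is an *empirical process* if the $X_i$ are identically distributed and $s_1=\dots=s_n$ for every $s$. We recall the standard bound, which is the sharpened form of an inequality of Talagrand (1996).

**Theorem 1 (Bennett 1962; Bousquet 2002).** *Suppose that $\mathcal S$ has one element or that the process is empirical, and that $\mathrm Es_i(X_i)^2\le\sigma_i^2$ for all $s$ and $i$. Let $v=\sum_i\sigma_i^2+2\mathrm EZ$ and $h(x)=(1+x)\log(1+x)-x$. Then, for $t\ge0$,*

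$$P(D\ge t)\le\exp\big(-v\,h(t/v)\big).\tag{1}$$

For a single sum, the losses in (1) are well understood. The exponent can be improved by using the sample size and the individual variances (Hoeffding 1963; Zheng 2017). A factor of order $\sqrt v/t$ is also missing (Talagrand 1995). Bentkus (2004) bounded the tail by $e^2/2$ times an interpolated binomial tail; see also Pinelis (2014).

For suprema, less is known. Klein and Rio (2005) treated non-identically distributed summands, with a weaker exponent. Rio (2012) and Marchina (2019) obtained binomial and Cramér rate functions, up to corrective terms. We have not found a published bound which is sharp, even up to a polynomial factor, for general $n$, $\sigma_i$ and $\mathrm EZ$.

This paper finds the worst-case tail of the supremum up to a universal factor and a universal shift. For $0<\sigma\le1$ and $\sigma^2\le b\le1$, let $\gamma(\sigma,b)$ equal $1$ with probability $b^2/(b^2+\sigma^2)$, and $-b$ otherwise. Its mean is $\mu(\sigma,b)=b(b-\sigma^2)/(b^2+\sigma^2)$. Given $m\ge0$, consider the sums of independent terms

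$$T_b=\sum_{i=1}^n\big[\gamma(\sigma_i,b_i)-\mu(\sigma_i,b_i)\big],\qquad\text{where }\sum_{i=1}^n\mu(\sigma_i,b_i)\le m.\tag{2}$$

Our main result, Theorem 9, gives for all $n$, all $\sigma_i\in(0,1]$, all $m\ge0$ and all $t$,

$$\sup_bP(T_b\ge t)\ \le\ \sup P(Z\ge\mathrm EZ+t)\ \le\ 500\,\sup_bP(T_b\ge t-52).\tag{3}$$

The middle supremum runs over all processes with $\mathrm Es_i(X_i)^2\le\sigma_i^2$ and $\mathrm EZ\le m$. Corollary 10 removes the shift when $t$ is at most a quarter of the largest variance of such a sum, provided that this variance exceeds a universal constant.

Several ingredients come from earlier work. Lemma 3 follows the coordinatewise coupling method of Marton (1996), whose dual form Samson (2007) applied to suprema. The increments $\Gamma_i$ below are those of the entropy method (Ledoux 1996; Bousquet 2002). Improving Markov's inequality by following a tilted measure step by step is in the spirit of Eldan and Lee (2018), who work in Gaussian space. The main new step is Lemma 4, which estimates a reverse relative entropy in two ways.

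## 2. Improved Bennett's inequality for suprema

We allow more general information than variances. For each $i$, fix any collection of conditions $\mathrm E\varphi(\xi)\le a$, with $\varphi$ continuous and convex on $[-1,1]$. Let $\mathcal L_i$ be the set of centered laws on $[-1,1]$ which satisfy them, and assume it is nonempty. The single condition $\mathrm E\xi^2\le\sigma_i^2$, with $0<\sigma_i\le1$, gives the *variance case*.

Fix $m\ge0$. A process is *admissible* if $\mathrm EZ\le m$ and every $s_i(X_i)$ has its law in $\mathcal L_i$.

An *$i$-lift* is a random variable $g\le1$ which can be realized with $g\ge\xi$, for some $\xi$ with law in $\mathcal L_i$. A *lifted sum* is

$$T=\sum_{i=1}^n(g_i-\mathrm Eg_i),\qquad g_i\text{ independent }i\text{-lifts},\qquad\sum_{i=1}^n\mathrm Eg_i\le m.$$

For bounded $g$, write $\Lambda_g(\lambda)=\log\mathrm Ee^{\lambda(g-\mathrm Eg)}$. The laws of $i$-lifts form a convex, weakly compact set, on which $\Lambda_g(\lambda)$ is continuous and concave. Define

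$$\Psi(\lambda)=\max_T\Lambda_T(\lambda),$$

where $T$ runs over the lifted sums.

If $g$ takes values in an interval of length 2, then

$$\Lambda_g''(y)\ge e^{-2|y-y'|}\Lambda_g''(y').\tag{4}$$

Indeed, both sides are variances under tilted laws, and the density of one law with respect to the other is at least $e^{-2|y-y'|}$. By addition, (4) also holds for independent sums of such variables.

We begin with three lemmas.

**Lemma 2.** *Let $\lambda>0$.*

*(i) Let $\xi,g\le1$ be bounded, with $\mathrm E\xi=0\le\mathrm Eg$. If $g+d\ge\xi$ for a constant $d\ge0$, then*
$$\Lambda_g(\lambda)\le\Lambda_\xi(\lambda)+\lambda(e^\lambda-1)(\mathrm Eg+d).$$

*(ii) There are $\nu\in[0,\lambda(e^\lambda-1)]$ and $c_1,\dots,c_n$ such that $\sum_ic_i+\nu m\le\Psi(\lambda)$, and $\Lambda_g(\lambda)\le c_i+\nu\mathrm Eg$ for every $i$-lift $g$.*

*Proof.* (i) For $0\le u\le 1$, put $g_u=(1-u)\xi+u(g+d)$ and $r_u=e^{\lambda g_u}/\mathrm Ee^{\lambda g_u}$. Since $g_u-\mathrm Eg_u\le1$, Jensen's inequality gives $r_u\le e^\lambda$. Hence

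$$\frac{\mathrm d}{\mathrm du}\Lambda_{g_u}(\lambda)=\lambda\mathrm E[(r_u-1)(g+d-\xi)]\le\lambda(e^\lambda-1)(\mathrm Eg+d).$$

(ii) Let $\psi(z)$ be the maximum of $\sum_i\Lambda_{g_i}(\lambda)$ over lifts with $\sum_i\mathrm Eg_i\le z$. It is concave and nondecreasing on $[0,\infty)$. By (i), $\psi(z)\le\psi(0)+\lambda(e^\lambda-1)z$. So its right derivative $\nu$ at $m$ lies in the stated interval, and $\psi(z)\le\Psi(\lambda)+\nu(z-m)$ for all $z\ge0$. Take for $c_i$ the maximum of $\Lambda_g(\lambda)-\nu\mathrm Eg$ over $i$-lifts. □

In the next two lemmas the process is *finite*: $\mathcal S$ is finite, and each $X_i$ has a law $P_i$ with positive masses on a finite set. We regard $Z$ as a function on the product space, and write $P_i$ also for integration in the $i$th variable. For a function of that variable, $\Lambda$ is computed under $P_i$.

Let $Q$ be a law with positive masses on the product space, and let $Y$ have law $Q$. Denote by $\rho_i$ the density, with respect to $P_i$, of $Y_i$ given $Y_{<i}$. Choose $s^y\in\mathcal S$ attaining the maximum $Z(y)$, and put

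$$h_i(x)=\mathrm E_Q[s_i^Y(x)\mid Y_{\le i}].$$

**Lemma 3.** *There are functions $G_i\le1$ of the $i$th variable, depending on $Y_{<i}$, and numbers $d_i\ge0$, depending on $Y_{\le i}$, with the following properties. Each $G_i$ dominates a convex combination of the functions $s_i$, we have $G_i+d_i\ge h_i$, and*

$$\sum_i\mathrm E_Q(P_iG_i+d_i)\le\mathrm EZ,\qquad \mathrm E_QD\le\sum_i\mathrm E_QP_i[(\rho_i-1)G_i].\tag{5}$$

*Proof.* Fix $Y_{<i}$, and write $h^y$ for $h_i$ when $Y_i=y$. Among the couplings of $x\sim P_i$ and $y\sim\rho_iP_i$, choose one which maximizes the mean of $h^y(x)$. By linear programming duality, the maximum equals $P_iG+P_i(\rho_id)$ for some functions with $G(x)+d(y)\ge h^y(x)$.

We may normalize so that $\min d=0$ and $G(x)=\max_y\{h^y(x)-d(y)\}$. Then $h^{y_0}\le G\le1$, where $d(y_0)=0$. Set $G_i=G$ and $d_i=d(Y_i)$.

Given $Y$, draw $X'_1,\dots,X'_n$ independently, with $X'_i$ following the conditional law of $x$ given $y=Y_i$ in the $i$th coupling. The variables $X'_{<i}$ are drawn using only $Y_{<i}$. So, given $(Y_{<i},X'_{<i})$, the law of $Y_i$ is still $\rho_iP_i$, and that of $X'_i$ is $P_i$. Thus $X'$ has the product law. Also, $X'_i$ is independent of $Y_{>i}$ given $Y_{\le i}$. Therefore

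$$\mathrm EZ\ge\sum_i\mathrm Es_i^Y(X'_i)=\sum_i\mathrm Eh_i(X'_i)=\sum_i\mathrm E_Q(P_iG_i+d_i).$$

On the other hand, $\mathrm E_QZ=\sum_i\mathrm E_Qh_i(Y_i)\le\sum_i\mathrm E_Q[G_i(Y_i)+d_i]$. Subtracting gives the second part of (5). □

We also need the increments

$$\Gamma_i(x)=Z(x)-\max_{s\in\mathcal S}\sum_{j\ne i}s_j(x_j).$$

As a function of $x_i$, the increment satisfies $s_i\le\Gamma_i\le1$, where $s$ attains the last maximum. Moreover $\Gamma_i(x)\le s^x_i(x_i)$, so that $\sum_i\Gamma_i\le Z$.

**Lemma 4.** *Let the process be finite, and let $\lambda>0$, $B\ge0$ and $0\le\nu\le\lambda(e^\lambda-1)$. Assume that*

*(a) for every $Q$, the functions in Lemma 3 satisfy $\sum_i\mathrm E_Q\Lambda_{G_i}(\lambda)\le B$;*

*(b) at every point, $\sum_i\big[\Lambda_{\Gamma_i}(\lambda)+\nu(\Gamma_i-P_i\Gamma_i)\big]\le B+\nu D$.*

*Then, for every real $t$,*

$$P(D\ge t)\le\min\Big\{1,\frac{5e^{10\lambda}}{\sqrt B}\Big\}\,e^{B-\lambda t}.\tag{6}$$

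*Proof. Step 1: the exponential bound.* For any $Q$, let $r_i=e^{\lambda G_i}/P_ie^{\lambda G_i}$, and define the nonnegative quantities

$$H_i=P_i[\rho_i\log\rho_i],\quad R_i=-P_i\log\rho_i,\quad K_i=P_i\Big[\rho_i\log\frac{\rho_i}{r_i}\Big],\quad L_i=-P_i\log r_i=\Lambda_{G_i}(\lambda).$$

Let $H,R,K,L$ be the sums over $i$ of their $Q$-expectations. By the chain rule, $H$ is the relative entropy of $Q$ with respect to the product law. Since $\lambda P_i[(\rho_i-1)G_i]=H_i+L_i-K_i$, Equation (5) and assumption (a) give

$$\lambda\mathrm E_QD-H\le L-K,\qquad L\le B.\tag{7}$$

If $Q$ has density proportional to $e^{\lambda D}$, then $\lambda\mathrm E_QD-H=\log\mathrm Ee^{\lambda D}$. Hence $P(D\ge t)\le e^{B-\lambda t}$.

It remains to obtain the factor $5e^{10\lambda}/\sqrt B$. We may assume $B\ge1$. We may also assume $t\ge1$, since otherwise $5e^{10\lambda}B^{-1/2}e^{B-\lambda t}\ge1$.

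*Step 2: a lower bound for $R$.* From now on, let $Q$ have density $f/\mathrm Ef$, where

$$f=\exp\big(\lambda\min\{D,\,t-3\}\big).$$

Put $\Delta=B-\log\mathrm Ef$ and $\pi=Q(D\ge t)$. As $\log f\le\lambda D$, we have

$$B-\Delta=\mathrm E_Q\log f-H\le\lambda\mathrm E_QD-H.$$

Together with (7), this yields

$$0\le K\le\Delta,\qquad B-\Delta\le L\le B.\tag{8}$$

Changing one coordinate changes $D$ by at most 2, so $\rho_i\le e^{2\lambda}$. Likewise $e^{-2\lambda}\le r_i\le e^{2\lambda}$. Using $\log x\le x-1$ and $P_i(\rho_i-r_i)=0$, we get

$$L_i-R_i=P_i\log\frac{\rho_i}{r_i}\le P_i\big[(\rho_i-r_i)(r_i^{-1}-1)\big].$$

Taylor's formula gives $r-1-\log r\ge(r-1)^2/(2\max\{1,r\}^2)$, whence $P_i(r_i^{-1}-1)^2\le2e^{4\lambda}L_i$. We also have $(\sqrt{\rho_i}+\sqrt{r_i})^2\le4e^{2\lambda}$ and the standard bound $P_i(\sqrt{\rho_i}-\sqrt{r_i})^2\le K_i$. The Cauchy–Schwarz inequality now gives $L_i-R_i\le3e^{3\lambda}\sqrt{K_iL_i}$. Summing, and using Cauchy–Schwarz again with (8), we obtain

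$$R\ge B-\Delta-3e^{3\lambda}\sqrt{\Delta B}.\tag{9}$$

*Step 3: an upper bound for $R$.* Let $\hat\rho_i=f/P_if$, the density of $Y_i$ given all the other coordinates. Put $\hat H_i=P_i[\hat\rho_i\log\hat\rho_i]$ and $\hat R_i=-P_i\log\hat\rho_i$. Since $\rho_i(x)=\mathrm E_Q[\hat\rho_i(x)\mid Y_{<i}]$, Jensen's inequality gives

$$\sum_i\mathrm E_Q\hat H_i\ge H,\qquad\sum_i\mathrm E_Q\hat R_i\ge R.\tag{10}$$

Let $\kappa=\nu/\lambda$, $\eta=e^{-3\lambda}/3$, and $\chi(y)=1-\eta\min\{1,(y-t+1)_+\}$. We claim that, for all values of the coordinates other than the $i$th,

$$\hat R_i+\kappa(\hat H_i+\hat R_i)\le P_i\Big[\hat\rho_i\,\chi(D)\big\{\Lambda_{\Gamma_i}(\lambda)+\nu(\Gamma_i-P_i\Gamma_i)\big\}\Big].\tag{11}$$

With those coordinates fixed, $D$ equals $\Gamma_i$ plus a constant. There are two cases.

Suppose first that $D\le t-1$ for every $x_i$, so that $\chi(D)=1$. Let $\omega=(D-t+3)_+$. Then $\log\hat\rho_i$ equals $\lambda(\Gamma_i-\omega)$ plus a constant. Both $\hat\rho_i$ and $\omega$ are nondecreasing functions of $\Gamma_i$, so $P_i[\hat\rho_i\omega]\ge P_i\omega$. Consequently,

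$$\hat H_i+\hat R_i=P_i[(\hat\rho_i-1)\log\hat\rho_i]\le\lambda P_i[(\hat\rho_i-1)\Gamma_i].$$

By Jensen's inequality, we also have

$$\Lambda_{\Gamma_i}(\lambda)-\hat R_i=\log P_i[\hat\rho_ie^{\lambda\omega}]-\lambda P_i\omega\ge0.$$

These two inequalities give (11).

Otherwise $D>t-3$ for every $x_i$. Then $\hat\rho_i=1$, and the left side of (11) vanishes. The function $\chi$ is $\eta$-Lipschitz and at least $2/3$. So the right side is at least

$$\tfrac23\Lambda_{\Gamma_i}(\lambda)-\nu\eta\operatorname{Var}_{P_i}\Gamma_i .$$

This is nonnegative, because $\Lambda_{\Gamma_i}(\lambda)\ge\frac12\lambda^2e^{-2\lambda}\operatorname{Var}_{P_i}\Gamma_i$ by (4), while $\nu\le\lambda^2e^\lambda$. The claim follows.

Take $Q$-expectations in (11), sum over $i$, and apply (10) and assumption (b):

$$(1+\kappa)R+\kappa H\le\mathrm E_Q[\chi(D)(B+\nu D)]\le B+\nu\mathrm E_QD-\eta B\pi .$$

The last step holds because $D\ge0$ wherever $\chi(D)<1$, and $\chi(D)=1-\eta$ when $D\ge t$. By (7), $\kappa H\ge\nu\mathrm E_QD-\kappa B$. Since $1+\kappa\le e^\lambda$, we conclude that

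$$R\le B-\tfrac13e^{-4\lambda}B\pi.\tag{12}$$

*Step 4: conclusion.* Comparing (9) with (12), and using $B\ge1$, we find

$$\pi\le3e^{7\lambda}(\Delta+3\sqrt\Delta)/\sqrt B .$$

Finally, $P(D\ge t)=\pi e^{-\Delta}e^{B-\lambda(t-3)}$, and $(\Delta+3\sqrt\Delta)e^{-\Delta}\le e^{-1}+3(2e)^{-1/2}<5/3$. This proves (6). □

**Theorem 5.** *For every admissible process, every $\lambda>0$ and every real $t$, inequality (6) holds with any $B\ge\Psi(\lambda)$.*

*Proof.* Suppose first that the process is finite. By Jensen's inequality, a convex combination of the functions $s_i$ has its law in $\mathcal L_i$. So $G_i$ and $\Gamma_i$ are $i$-lifts. Take $\nu$ and $c_i$ from Lemma 2(ii). Then (a) follows from the first part of (5), and (b) follows from $\sum_i\Gamma_i\le Z\le m+D$.

In general, take finite sets $\mathcal S_N\uparrow\mathcal S$. Partition the range of each $X_i$ into finitely many cells on which every $s_i$, $s\in\mathcal S_N$, varies by at most $1/N$. Discard the null cells, and replace each function by its cell averages. By Jensen's inequality, the resulting finite process is admissible. Its centered supremum $D_N$ tends to $D$ almost surely. Apply (6) to $D_N$ at $t-\varepsilon$, then let $N\to\infty$ and $\varepsilon\to0$. □

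The same lemma gives a bound in which each sum enters through its own Laplace transform.

**Theorem 6.** *For every process, every $\lambda>0$ and every real $t$, inequality (6) holds with any*

$$B\ge\sup_{s\in\mathcal S}\log\mathrm Ee^{\lambda S(s)}+\lambda(e^\lambda-1)\mathrm EZ.$$

*Proof.* The approximation above increases neither term, so we may assume that the process is finite. Let $\nu=\lambda(e^\lambda-1)$. By Lemma 2(i) and Hölder's inequality,

$$\Lambda_{G_i}(\lambda)\le\mathrm E_Q[\Lambda_{s_i^Y}(\lambda)\mid Y_{\le i}]+\nu(P_iG_i+d_i).$$

Together with (5), this gives (a). For (b), fix $x$, and put $s=s^x$ and $d=s_i(x_i)-\Gamma_i(x)\ge0$. As functions of the $i$th variable, $\Gamma_i+d\ge s_i$. Lemma 2(i) therefore gives

$$\Lambda_{\Gamma_i}(\lambda)+\nu\big(\Gamma_i(x)-P_i\Gamma_i\big)\le\Lambda_{s_i}(\lambda)+\nu s_i(x_i).$$

Summing over $i$ gives (b). □

## 3. Further improvement: comparison with a single sum

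We now turn Theorem 5 into a comparison of tail probabilities and show that it is optimal. The first lemma is the classical lower bound by tilting.

**Lemma 7.** *Let $T$ be a lifted sum and $\lambda\ge0$. Put $B=\Lambda_T(\lambda)$, $u=\Lambda_T'(\lambda)$ and $\varsigma^2=\Lambda_T''(\lambda)$. Then*

$$P(T\ge u-21)\ge\tfrac1{100}\,e^{-21\lambda}\min\{1,B^{-1/2}\}\,e^{B-\lambda u}.\tag{13}$$

*If $\varsigma\ge20$, the same lower bound holds for $P(T\ge u)$.*

*Proof.* Let $\tilde P$ have density $e^{\lambda T-B}$. Under $\tilde P$, the variable $W=T-u$ has variance $\varsigma^2$ and is a sum of independent centered terms bounded by 2. For any set $A$,

$$P(W\in A)=e^{B-\lambda u}\,\tilde{\mathrm E}[e^{-\lambda W};W\in A].$$

If $\varsigma<20$, Chebyshev's inequality gives $\tilde P(|W|\le21)\ge41/441$, and (13) follows.

If $\varsigma\ge20$, we use the Berry–Esseen theorem, whose constant is below 1 (van Beek 1972). It places the distribution function of $W/\varsigma$ within $2/\varsigma$ of the standard normal one. For $\ell=\min\{\varsigma,\,20+1/\lambda\}$, this gives

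$$\tilde P(0\le W\le\ell)\ge(0.24\,\ell-4)/\varsigma\ge0.04\,\ell/\varsigma .$$

By (4), $B\ge\frac12\lambda^2e^{-2\lambda}\varsigma^2$, so $\ell/\varsigma\ge2^{-1/2}e^{-\lambda}\min\{1,B^{-1/2}\}$. It remains to note that $e^{-\lambda\ell}\ge e^{-20\lambda-1}$ and $0.04/(e\sqrt2)>1/100$. □

**Lemma 8.** *In the variance case, each $\gamma(\sigma_i,b)$ is an $i$-lift. For every $i$-lift $g$, there is $b\in[\sigma_i^2,1]$ such that $\mu(\sigma_i,b)\le\mathrm Eg$ and $\Lambda_g(\lambda)\le\Lambda_{\gamma(\sigma_i,b)}(\lambda)$ for all $\lambda\ge0$.*

*Proof.* Write $\sigma=\sigma_i$. Replacing the value 1 of $\gamma(\sigma,b)$ by $\sigma^2/b$ gives a centered variable $\xi_b\le\gamma(\sigma,b)$ with variance $\sigma^2$. This proves the first statement.

Let $g\ge\xi$ be a lift with mean $z$. Expanding $\mathrm E(1-g)(g-\xi)\ge0$ and applying Cauchy–Schwarz gives

$$\operatorname{Var}g\le z(1-z)+\sigma\sqrt{\operatorname{Var}g},\tag{14}$$

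with equality for the pair $\gamma(\sigma,b)\ge\xi_b$.

The mean $\mu(\sigma,b)$ increases from 0 as $b$ runs over $[\sigma^2,1]$. If $z\le\mu(\sigma,1)$, choose $b$ with $\mu(\sigma,b)=z$. Then (14) gives $\operatorname{Var}g\le\operatorname{Var}\gamma(\sigma,b)$. Otherwise choose $b=1$, and note that $\operatorname{Var}g\le1-z^2\le\operatorname{Var}\gamma(\sigma,1)$.

In both cases $g-z\le1-\mu(\sigma,b)$. We conclude by the classical lemma of Bennett (1962) and Hoeffding (1963): among centered variables bounded above by $a$, with variance at most $v$, the two-point law with top value $a$ and variance $v$ maximizes $\mathrm Ee^{\lambda\xi}$ for all $\lambda\ge0$. □

Let $\mathcal T(t)$ be the supremum of $P(Z\ge\mathrm EZ+t)$ over all admissible processes. We call the conditions *nondegenerate* if, for some $\varepsilon>0$, every $\mathcal L_i$ contains all centered laws on $[-1,1]$ with $\mathrm E|\xi|\le\varepsilon$. The variance case is nondegenerate, with $\varepsilon=\min_i\sigma_i^2$.

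**Theorem 9.** *Let $t$ be real.*

*(i) There is a lifted sum $T$ such that $\mathcal T(t)\le500\,P(T\ge t-52)$.*

*(ii) In the variance case, $T$ can be taken of the form (2). If the $\sigma_i$ are all equal, the $b_i$ can be taken equal, so that $T$ is a centered and scaled binomial variable.*

*(iii) If the conditions are nondegenerate, then $\mathcal T(t)\ge P(T\ge t)$ for every lifted sum $T$. If the $\mathcal L_i$ coincide and the $g_i$ are identically distributed, empirical processes suffice for this lower bound.*

*In particular, (3) holds.*

*Proof.* (i) Put $u=t-31$. If $u\le0$, any lifted sum will do, by (13) with $\lambda=0$. Let $u>0$, and consider the convex function $\Psi(\lambda)-\lambda u$ on $[0,\infty)$.

If it has no minimizer, it is nonincreasing, so $\Psi(\lambda)\le\lambda u$ for all $\lambda$. Theorem 5 then gives $\mathcal T(t)\le e^{-31\lambda}$ for all $\lambda>0$. Thus $\mathcal T(t)=0$, and again any lifted sum will do.

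Otherwise let $\lambda$ be a minimizer. It is positive, because $\Psi(y)=O(y^2)$ as $y\to0$. The function $\Lambda_T(y)-yu$ is convex in $y$. It is concave and continuous in the tuple of laws of the $g_i$, which ranges over a compact convex set. Choose $T$ to maximize

$$\inf_{y\ge0}\{\Lambda_T(y)-yu\}.\tag{15}$$

By the minimax theorem (Sion 1958), the maximum equals $\Psi(\lambda)-\lambda u$. Since $\Lambda_T\le\Psi$, it follows that $\Lambda_T(\lambda)=\Psi(\lambda)$ and that $\lambda$ attains the infimum in (15). Thus $\Lambda_T'(\lambda)=u$. With $B=\Psi(\lambda)$, Theorem 5 and Lemma 7 give

$$\mathcal T(u+31)\le5e^{-21\lambda}\min\{1,B^{-1/2}\}\,e^{B-\lambda u}\le500\,P(T\ge u-21).$$

(ii) By Lemma 8, replacing each $g_i$ by a suitable $\gamma(\sigma_i,b_i)$ keeps $\sum_i\mathrm Eg_i\le m$ and does not decrease (15). If the $\sigma_i$ are equal, first replace each law by the average of the $n$ laws. By concavity, this does not decrease (15) either.

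(iii) Let $(\xi_i,g_i)$ be independent pairs defining $T$, with $\xi_i\le g_i$. Fix $\delta\in(0,1)$ and a large integer $N$. Independently of these pairs and of each other, let $U_i$ equal 0 with probability $\delta$, and each of $1,\dots,N$ with probability $(1-\delta)/N$. Put $X_i=(\xi_i,g_i,U_i)$.

For every $n$-element set $J\subset\{1,\dots,N\}$, define

$$s_i^J(X_i)=\begin{cases}g_i,&U_i\in J,\\ -a_i,&U_i=0,\\ \xi_i,&\text{otherwise},\end{cases}\qquad a_i=\frac{(1-\delta)\,n\,\mathrm Eg_i}{N\delta}.$$

For large $N$, we have $0\le a_i\le1$. Conditionally on $U_i\in J\cup\{0\}$, the variable $s_i^J(X_i)$ is centered, with first absolute moment at most $2n/(N\delta)\le\varepsilon$. Its unconditional law is therefore a mixture of two members of $\mathcal L_i$, and so lies in $\mathcal L_i$.

We have $Z\le\sum_ig_i\mathbf 1\{U_i\ne0\}$, so $\mathrm EZ\le\sum_i\mathrm Eg_i\le m$. When no $U_i$ vanishes, some $J$ contains all the $U_i$, and $Z=\sum_ig_i$. Hence

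$$P(Z\ge\mathrm EZ+t)\ge(1-\delta)^nP(T\ge t).$$

Let $\delta\to0$. If the pairs are identically distributed, the process is empirical. □

The proof identifies the sum in (ii): when $t>31$, the vector $b$ maximizes the Chernoff bound for $P(T_b\ge t-31)$.

Some shift is unavoidable in (3). Take $n=2$, $m=0$, $\sigma_1=\sigma_2=\sigma$ and $p=\sigma^2/(1+\sigma^2)$. Then $P(T_b\ge1)=p^2$, whereas a sum with one nonzero term shows that $\mathcal T(1)\ge p$. In the following range, however, no shift is needed.

**Corollary 10.** *Assume that the conditions are nondegenerate. Let $w$ be the largest variance of a lifted sum, and let $I(t)=\sup_{\lambda\ge0}\{\lambda t-\Psi(\lambda)\}$. There are universal constants $c,C>0$ such that, if $w\ge22000$ and $0<t\le w/4$, then*

$$\frac{c\,e^{-I(t)}}{1+t/\sqrt w}\le\mathcal T(t)\le\frac{C\,e^{-I(t)}}{1+t/\sqrt w}.$$

*In the variance case, $w\ge\sum_i\sigma_i^2$.*

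*Proof.* By (4), $\Psi(\lambda)\ge w\int_0^\lambda(\lambda-y)e^{-2y}\,dy$, which exceeds $\lambda w/4$ when $\lambda\ge1$. So $I(t)$ is attained at some $\lambda\in(0,1)$.

Choose $T$ as in (15), with $u=t$, and put $B=\Psi(\lambda)$ and $\varsigma^2=\Lambda_T''(\lambda)$. By (4),

$$\tfrac12e^{-2}\lambda^2w\le B\le\tfrac12e^2\lambda^2\varsigma^2,\qquad\varsigma^2\le e^2w.$$

Hence $\varsigma^2\ge e^{-4}w\ge400$. Moreover, $B$ is of order $\lambda^2w$, and $t=\Lambda_T'(\lambda)$ is of order $\lambda w$. Thus $\sqrt B$ is of order $t/\sqrt w$, with universal constants. Theorem 5 gives the upper bound. Lemma 7 and Theorem 9(iii) give the lower bound. For the last statement, take $b_i=\sigma_i^2$. □

## 4. Comparisons

Write $\phi(\lambda)=e^\lambda-1-\lambda$. In the variance case, (14) implies $\operatorname{Var}g_i\le\sigma_i^2+2\mathrm Eg_i$. Since $g_i-\mathrm Eg_i\le1$, it follows that, with $v=\sum_i\sigma_i^2+2m$,

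$$\Psi(\lambda)\le\max_{m_i\ge0,\ \sum m_i\le m}\ \sum_i\log\big[1+(\sigma_i^2+2m_i)\phi(\lambda)\big]\le n\log\Big[1+\frac vn\phi(\lambda)\Big]\le v\,\phi(\lambda).$$

The last expression leads to (1). Optimizing with the preceding one shows that the Lambert $W$ bound of Zheng (2017, Theorem 3) holds for suprema, with $v$ in place of the total variance. For $m=0$, the sum of logarithms is the quantity from which both bounds of that paper are derived.

Next, let $V=\sup_s\operatorname{Var}S(s)$. Klein and Rio (2005, Theorem 1.1) bound $\log\mathrm Ee^{\lambda D}$ by

$$\tfrac\lambda2(V+2\mathrm EZ)\big[\exp\big((e^{2\lambda}-1)/2\big)-1\big].$$

Theorem 6 allows the smaller value $B=V\phi(\lambda)+\lambda(e^\lambda-1)\mathrm EZ$ and supplies the missing factor.

For a concrete case, take $\sigma_i^2=1/9$ and $m=n/3$, so that equal $b_i$ must satisfy $b\le1/3$. The function $\Lambda_{\gamma(1/3,b)}(\lambda)$ is concave in $\mu(1/3,b)$, being the maximum of $\Lambda_g(\lambda)$ over lifts with that mean. With $y=2\lambda/3$, its derivative in $b$ at $b=1/3$ is

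$$3(\tanh y-y)+\tfrac34y\tanh y\ \ge\ y^2\big(\tfrac34-y-\tfrac14y^2\big),$$

which is positive for $0<y\le0.6$. Hence $\Psi(\lambda)=n\log\cosh(2\lambda/3)$ in this range. For $0<t\le n/3$, the optimal exponent is therefore that of $\frac43(\mathrm{Bin}(n,\frac12)-\frac n2)$. The table compares it with the exponent in (1), both divided by $n$.

| $t/n$ | Exponent in (1) | Optimal exponent |
|---|---|---|
| $1/6$ | $0.0167$ | $0.0316$ |
| $1/3$ | $0.0630$ | $0.1308$ |

The ratio of the two bounds thus grows exponentially with $n$. We have not optimized the constants, and the prefactor in (6) falls below 1 only when $B>25e^{20\lambda}$.

## 5. Conclusion and future work

For centered summands in $[-1,1]$, with given variance bounds and a given bound on the expected supremum, the worst-case upper tail of a supremum is that of one sum of two-point variables, up to a universal factor and a universal shift. Under other nondegenerate convex moment conditions, the same is true with a lifted sum.

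Three questions are left open. The first is the best factor and shift in Theorem 9. The second is an analogue for the lower tail, where the inequalities of Step 3 point in the wrong direction. The third concerns conditions which couple the coordinates, such as a bound on $\sup_s\operatorname{Var}S(s)$ alone. Theorem 6 gives an upper bound in that setting, but we do not claim that it is optimal.
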